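# GTAdam Without Strong Convexity: Exponential Sensitivity to Gradient Variation and a Sharp Static Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** GTAdam is a distributed online optimization algorithm that feeds a gradient tracker into the Adam update. Its regret analysis assumes strongly convex costs. We determine what remains when the costs are only smooth and convex on an unbounded domain. We prove a dimension-free dynamic regret bound that contains the factor $\exp(O(V_T/\sqrt\epsilon))$, where $V_T$ is the total gradient variation and $\epsilon$ is the constant in Adam's denominator. This factor is absent for plain gradient tracking, and we show that it is unavoidable for GTAdam. Gradient changes of order $\sqrt\epsilon/t$ can produce regret of order $T^2$ although the minimizer never moves. For static costs we prove an $O(1/T)$ last-iterate rate in terms of the initial distance. Its leading constant is determined by the saturation level of the second moment and is optimal within a factor of two. The results hold for all momentum parameters and include the single-agent case.

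## I. Introduction

Consider $N$ agents that face the sequence of problems

$$\min_{x\in\mathbb R^n} f^t(x),\qquad f^t\triangleq\frac1N\sum_{i=1}^N f_i^t,\qquad t\ge0. \tag{1}$$

Agent $i$ sees only $f_i^t$, keeps an estimate $x_i^t$, and communicates with its neighbors. Let $\bar x^t$ be the mean estimate and $x_\star^t$ a minimizer of $f^t$. The dynamic regret is

$$R_T\triangleq\sum_{t=0}^{T-1}\Delta^t,\qquad \Delta^t\triangleq f^t(\bar x^t)-f^t(x_\star^t). \tag{2}$$

The change of the problem over time is measured by

$$\eta^t\triangleq\max_i\sup_x\|\nabla f_i^{t+1}(x)-\nabla f_i^t(x)\|,\qquad \zeta^t\triangleq\|x_\star^{t+1}-x_\star^t\|, \tag{3}$$

with totals $V_T\triangleq\sum_{t<T}\eta^t$ and $P_T\triangleq\sum_{t<T}\zeta^t$.

Carnevale, Farina, Notarnicola and Notarstefano [1] introduced GTAdam for this problem. Their regret differs from (2) by a factor $N$ and a shift of the index. For strongly convex costs they state a bound that amounts to $R_T=O(1+\sum_t(\eta^t)^2+\sum_t(\zeta^t)^2)$, so adaptivity has no visible price.

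However, strong convexity supplies a restoring force that grows with the distance to the solution. Such a force can hide a drift created by Adam's coordinatewise scaling. We therefore ask: *how much time variation can GTAdam tolerate when the costs are merely convex, and how fast is it when there is none?*

*Related work.* Three lines of work are relevant: regret bounds, counterexamples for Adam, and static convex rates.

Gradient tracking is analyzed for static convex costs in [3] and for strongly convex online costs in [4]. The distributed adaptive method of [5] has convex regret bounds, but it uses a bounded domain and a nondecreasing second moment. Recent tracking bounds for Adam [2] assume an adaptive form of strong monotonicity [6], or a compact domain and an excitation condition [7]. The dynamic regret in [8] concerns Adam's increments, whereas (2) concerns its iterates.

The online counterexamples of [9], [10] use periodic linear losses, for which both $V_T$ and $P_T$ grow linearly. Divergence on finite sums for small $\beta_2$ is shown in [11], which also stresses that such examples are usually chosen after the momentum parameters. Our example uses the known fact that a coordinatewise nonlinearity can reverse the sign of an average [12], [13]. Its new features are $P_T=0$ and $V_T=O(\log T)$, with one cost sequence for all step-sizes and momentum parameters.

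For static convex problems, scaled gradient methods have an $O(1/T)$ rate when the scalings approach the identity summably, with a constant that depends on that sum [14]. AdaGrad on unbounded domains is treated in [15], [16], and RMSProp on strongly convex costs in [17]. Memoryless nonlinear scalings are studied in [18], [19]. We know of no earlier bound for Adam or GTAdam with the dependence on variation or on initial distance obtained here.

We borrow the inexact-gradient inequality used in [3], the heavy-ball change of variables [20], and the decrease of a convex function of the gradient [18]. Our static argument modifies the standard potential for gradient descent [21], and our static examples extend the Huber-type example of [22].

*Contribution.* We show that the worst-case regret of GTAdam on convex costs is exponential in $V_T/\sqrt\epsilon$. The upper and lower bounds agree up to universal constants in the exponent. With a fixed minimizer, the critical rate of variation is therefore $\eta^t\asymp\sqrt\epsilon/t$. For static costs, we show that GTAdam asymptotically matches the classical bound for gradient descent run with the smallest step that the saturation allows, as the step-size becomes small. The proof replaces the distance to the minimizer with distances to a family of growing boxes.

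*Organization and notation.* Section II recalls the algorithm and Section III states the results. Section IV proves the upper bounds and Section V the lower bounds.

For a stacked vector $\mathbf z=\mathrm{col}(z_1,\dots,z_N)$ we use the normalized norm $\|\mathbf z\|^2=\frac1N\sum_i\|z_i\|^2$ and the corresponding inner product. We write $\bar z$ for the mean of the blocks, $\mathbf 1z$ for $N$ copies of $z$, and $\tilde{\mathbf z}=\mathbf z-\mathbf 1\bar z$. For a sequence, $\|z\|_T^2=\sum_{t=0}^{T-1}\|z^t\|^2$. The vector of $k$ ones is $1_k$. Scalar operations act on vectors entrywise.

## II. The GTAdam algorithm

Let $\mathcal W$ be the weight matrix of the network, $W=\mathcal W\otimes I_n$, and $\mathbf g^t=\mathrm{col}(\nabla f_i^t(x_i^t))_{i=1}^N$. Starting from any $\mathbf x^0$, with $\mathbf s^0=\mathbf g^0$ and $\mathbf m^0=\mathbf v^0=0$, GTAdam iterates

$$\begin{aligned}
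\mathbf m^{t+1}&=\beta_1\mathbf m^t+(1-\beta_1)\mathbf s^t,\\
\mathbf v^{t+1}&=\min\{\beta_2\mathbf v^t+(1-\beta_2)(\mathbf s^t)^2,\ G\},\\
\mathbf x^{t+1}&=W\mathbf x^t-\alpha\,\mathbf m^{t+1}/\sqrt{\mathbf v^{t+1}+\epsilon},\\
\mathbf s^{t+1}&=W\mathbf s^t+\mathbf g^{t+1}-\mathbf g^t .
\end{aligned}\tag{4}$$

Here $\alpha,\epsilon>0$, $\beta_1,\beta_2\in[0,1)$, and $G\in[0,\infty]$ is the saturation level. We set $a\triangleq\alpha/\sqrt\epsilon$.

For $G=0$ and $\beta_1=0$, (4) is gradient tracking with step-size $a$. For $N=1$ and $G=\infty$, it is Adam without bias correction.

## III. Regret of GTAdam on convex costs

**Assumption 1 (Convex smooth costs).** Each $f_i^t$ is convex with $L$-Lipschitz gradient, each $f^t$ has a minimizer $x_\star^t$, and each $\eta^t$ is finite.

**Assumption 2 (Network).** The matrix $\mathcal W$ is doubly stochastic and $\sigma\triangleq\|\mathcal W-\frac1N1_N1_N^\top\|<1$.

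If the minimizers are not unique, any selection may be used. Define

$$K\triangleq\frac{13}{(1-\sigma)^2(1-\beta_1)},\qquad \gamma\triangleq\frac{\sqrt{G/\epsilon}}{\sqrt{G+\epsilon}+\sqrt\epsilon}\le\frac1{\sqrt\epsilon},$$

with $\gamma=1/\sqrt\epsilon$ when $G=\infty$. Define also

$$D_0\triangleq\|\mathbf x^0-\mathbf 1x_\star^0\|,\qquad E_T\triangleq\|\mathbf g^0\|+L\|\tilde{\mathbf x}^0\|+\|\eta\|_T .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $aLK\le1/8$. Then, for all $T\ge1$,*

$$R_T\le\frac{A_T^2}{a}\,e^{48\gamma V_T},\qquad \|\bar x^T-x_\star^T\|\le2A_T\,e^{24\gamma V_T}, \tag{5}$$

*where*

$$A_T\triangleq D_0+2P_T+aK^{3/2}E_T+\gamma\,(12\Delta^0+20aK^2E_T^2).$$

The admissible step-size does not depend on $G$, $\beta_2$, the dimension or the initial point. For $G=0$ we have $\gamma=0$, and the exponential disappears. The next theorem shows that it is present as soon as $G\ge\epsilon$.

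**Theorem 2.** *There are universal constants $c_0,C_0>0$ with the following property. For all $L,\epsilon>0$ and $t_0\ge1$ there are convex functions $f^t:\mathbb R^3\to\mathbb R$ with $L$-Lipschitz gradients and unique minimizer $0$ such that*

$$\sup_x\|\nabla f^t(x)\|\le2\sqrt\epsilon,\qquad \eta^t\le\frac{C_0\sqrt\epsilon}{t+t_0}.$$

*Take any $G\in[\epsilon,\infty]$, any $\alpha,\beta_1,\beta_2$ and any network satisfying Assumption 2. Let all agents have the cost $f^t$ and start at $X1_3$, where $X\ge\alpha t_0+X_*$ and $X_*$ depends only on $\alpha,\beta_1,\beta_2,L,\epsilon$. Then, for all $T\ge1$,*

$$\|\bar x^T\|\ge c_0\alpha T,\qquad R_T\ge c_0\alpha\sqrt\epsilon\;T(T+t_0). \tag{6}$$

To compare the two theorems, take $t_0$ large and $X=2\alpha t_0$. Then $A_T=O(D_0)$ and $V_T\le2C_0\sqrt\epsilon\log(1+T/t_0)$. For $T\ge t_0$, (6) gives

$$R_T\ge\frac{c_0}{24}\,\frac{D_0^2}{a}\,\exp\Big(\frac{V_T}{C_0\sqrt\epsilon}\Big),$$

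which has the same form as (5).

In particular, suppose that the minimizer is fixed and $\eta^t\le c\sqrt\epsilon/(t+1)$. If $c<1/48$, the regret is sublinear. If $c\ge C_0$, it can be quadratic. On the same costs, gradient tracking has bounded regret for every $c$, by Theorem 1 with $G=0$.

*Agent regret.* The local estimates satisfy a similar bound.

**Corollary 1.** *Under the hypotheses of Theorem 1,*

$$\frac1N\sum_{i=1}^N\sum_{t<T}\big(f^t(x_i^t)-f^t(x_\star^t)\big)\le\frac{2A_T^2}{a}e^{48\gamma V_T}.$$

*Static set-up.* For static costs, Theorem 1 gives bounded regret. Its constant contains $(\gamma\Delta^0)^2$, which can be of order $L^2D_0^4/\epsilon$. A different argument gives a last-iterate bound with the correct scaling. In this case $E_T=E_0$ for all $T$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $f_i^t=f_i$. Let $G<\infty$, $\Gamma\triangleq\sqrt{1+G/\epsilon}$ and $\nu>0$. There are $\alpha_0,C>0$, depending only on $L,\epsilon,G,\beta_1,\beta_2,\sigma,\nu$, such that for $\alpha\le\alpha_0$, every minimizer $x_\star$ and all $T\ge1$,*

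$$\|\bar x^T-x_\star\|^2+2aT\,\Delta^T\le(1+\nu)\,\Gamma\,\|\bar x^0-x_\star\|^2+C\alpha^2E_0^2. \tag{7}$$

For one agent, $E_0\le L\|x^0-x_\star\|$. Applying the theorem with $\nu/2$ and reducing $\alpha_0$ then gives

$$f(x^T)-f(x_\star)\le(1+\nu)\frac{\sqrt{G+\epsilon}\,\|x^0-x_\star\|^2}{2\alpha T}.$$

Up to the factor $1+\nu$, this is the classical bound for gradient descent with step-size $\alpha/\sqrt{G+\epsilon}$. Each term on the left of (7) needs the factor $\Gamma$.

**Proposition 1.** *Let $N=1$ and $0<G<\infty$, and fix the other parameters. Over all $n$, $T$, $x^0$ and all convex costs with $L$-Lipschitz gradient and a unique minimizer,*

$$\sup\frac{2aT\Delta^T}{\|x^0-x_\star\|^2}\ge\frac\Gamma2,\qquad \sup\frac{\|x^T-x_\star\|^2}{\|x^0-x_\star\|^2}\ge\frac{\Gamma+1}4 .$$

*Remark.* Lemma 8 of [1] asserts that a small diagonally scaled gradient step contracts the Euclidean distance to the minimizer. This fails in general. For $f(x)=\frac12(5x_1^2-4x_1x_2+x_2^2)$, $D=\mathrm{diag}(1,4)$ and $x=(1,1)$, one has $\langle x,D\nabla f(x)\rangle=-1$, so the distance increases for every step-size. We do not use that lemma.

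## IV. Analysis

Dividing the costs by $\sqrt\epsilon$ and replacing $(G,\epsilon)$ by $(G/\epsilon,1)$ leaves $\mathbf x^t$ unchanged. All proofs therefore take $\epsilon=1$, so that $a=\alpha$. Put

$$\mathbf p^t\triangleq\mathbf m^{t+1},\quad \mathbf u^t\triangleq\frac{\mathbf p^t}{\sqrt{\mathbf v^{t+1}+1}},\quad \mathbf w^t\triangleq\mathbf p^t-\mathbf u^t,$$

$$h^t\triangleq\nabla f^t(\bar x^t),\qquad \rho^t\triangleq\|\bar x^t-x_\star^t\|.$$

Double stochasticity gives $\bar s^t=\bar g^t$ and $\bar x^{t+1}=\bar x^t-\alpha\bar u^t$.

### A. Preparatory lemmas

The lemmas are proved in the Appendix. The first four assume the hypotheses of Theorem 1. For a horizon $T\ge1$, let

$$F\triangleq KE_T,\qquad H\triangleq\sum_{t<T}\langle\mathbf p^t,\mathbf u^t\rangle\ge\|\mathbf u\|_T^2 .$$

**Lemma 1 (Tracking errors).** *Each of $\|\mathbf s-\mathbf 1h\|_T$, $\|\mathbf p-\mathbf s\|_T$ and $\|\mathbf p-\mathbf 1h\|_T$ is at most $F+\|\mathbf u\|_T/8$.*

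**Lemma 2 (Descent).** $\displaystyle \alpha H\le2\Big(\Delta^0+\alpha F^2+\sum_{t=1}^{T-1}\eta^{t-1}\rho^t\Big)$.

The next lemma bounds the total *length* of the nonlinear part of the update by quadratic quantities, with no dependence on the dimension.

**Lemma 3 (Nonlinear part).** $\displaystyle \sum_{t<T}\|\bar w^t\|\le\gamma(3H+4F^2)$.

**Lemma 4 (Regret and distance).** *Let*

$$M_T\triangleq D_0+\alpha\sqrt K F+2P_T+2\alpha\sum_{t<T}\|\bar w^t\|.$$

*Then $\alpha R_T\le M_T^2$, $\rho^T\le2M_T$ and $\alpha L\|\tilde{\mathbf x}\|_T^2\le2M_T^2$.*

The last two lemmas serve the static case. A constant input $g$ drives the Adam direction to

$$\psi(g)\triangleq g/r(g),\qquad r(g)\triangleq\sqrt{\min\{g^2,G\}+1}.$$

The function $\psi$ is odd, strictly increasing and $1$-Lipschitz. Let $\lambda(\ell)=0$ for $\ell\le1$ and $\lambda(\ell)=\sqrt{1-\ell^{-2}}$ for $\ell>1$. For $G<\infty$ and $\tau\ge0$, define

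$$U(x,\tau)\triangleq\frac12\int_0^\Gamma\sum_{k=1}^n\big(|x_k|-\lambda(\ell)\tau\big)_+^2\,d\ell .$$

The integrand is the squared distance from $x$ to a box that grows at speed $\lambda(\ell)$. A coordinate whose denominator is below $\ell$ moves too slowly to gain on this box. The function $U$ is convex in $x$, and

$$\tfrac12\|x\|^2\le U(x,\tau)\le\tfrac\Gamma2\|x\|^2,\qquad \|\nabla_xU(x,\tau)\|\le\Gamma\|x\|. \tag{8}$$

**Lemma 5 (Growing boxes).** *For all $x,g\in\mathbb R^n$ and $\tau\ge0$, with $u=\psi(g)$,*

$$U(x-\alpha u,\tau+\alpha)\le U(x,\tau)-\alpha\langle g,x\rangle+\alpha(\tau+\alpha)\langle g,u\rangle-\alpha\big(\tau+\tfrac\alpha2\big)\|u\|^2 .$$

To control the effect of the momenta and of the network, define

$$\mathbf e^t\triangleq\mathbf u^t-\mathbf 1\psi(h^t),\qquad [z]^2\triangleq\sum_{t<T}(t+1)^2\|z^t\|^2,\qquad J\triangleq\sum_{t<T}(t+1)\|h^t\|^2 .$$

In the static analysis, $C$ and the meaning of "small $\alpha$" depend only on the parameters listed in Theorem 3. The value of $C$ may change from line to line.

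**Lemma 6 (Memory error).** *For static costs, $G<\infty$ and small $\alpha$, one has $[\mathbf e]^2\le C(E_0^2+\alpha J)$.*

### B. Proof of Theorem 1 and Corollary 1

Insert Lemmas 3 and 2 into the definition of $M_T$, and use $\rho^t\le2M_t$ from Lemma 4. This gives

$$M_T\le A_T+12\gamma\sum_{t=1}^{T-1}\eta^{t-1}\rho^t\le A_T+24\gamma\sum_{t=1}^{T-1}\eta^{t-1}M_t .$$

Since $A_T$ is nondecreasing, induction yields

$$M_T\le A_T\prod_{t=0}^{T-2}(1+24\gamma\eta^t)\le A_Te^{24\gamma V_T}.$$

Lemma 4 now gives (5). By smoothness, the left-hand side of Corollary 1 is at most $R_T+\frac L2\|\tilde{\mathbf x}\|_T^2\le2M_T^2/\alpha$. ∎

### C. Proof of Theorem 3

Translate $x_\star$ to $0$, write $\psi^t=\psi(h^t)$, and set

$$\Phi^t\triangleq U(\bar x^t,\alpha t)+\alpha t\,\Delta^t .$$

We have $\bar x^{t+1}=\bar x^t-\alpha\psi^t-\alpha\bar e^t$. Use convexity of $U$ at $\bar x^{t+1}$ together with (8), then Lemma 5 and $\langle h^t,\bar x^t\rangle\ge\Delta^t$:

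$$\begin{aligned}U(\bar x^{t+1},\alpha(t+1))\le{}&U(\bar x^t,\alpha t)-\alpha\Delta^t+\alpha\Gamma\|\bar x^{t+1}\|\,\|\mathbf e^t\|\\&+\alpha^2(t+1)\big(\langle h^t,\psi^t\rangle-\tfrac12\|\psi^t\|^2\big).\end{aligned}$$

Smoothness gives

$$\Delta^{t+1}\le\Delta^t-\alpha\langle h^t,\psi^t\rangle+\alpha\|h^t\|\,\|\mathbf e^t\|+L\alpha^2\big(\|\psi^t\|^2+\|\mathbf e^t\|^2\big).$$

Multiply the second inequality by $\alpha(t+1)$ and add it to the first. The terms $\langle h^t,\psi^t\rangle$ cancel. Since $\|h^t\|\le\Gamma\|\psi^t\|$, we have $\|h^t\|\|\mathbf e^t\|\le\frac18\|\psi^t\|^2+2\Gamma^2\|\mathbf e^t\|^2$. For $\alpha L\le1/8$ it follows that

$$\Phi^{t+1}\le\Phi^t+\alpha^2(t+1)\Big(3\Gamma^2\|\mathbf e^t\|^2-\frac{\|h^t\|^2}{4\Gamma^2}\Big)+\alpha\Gamma\|\bar x^{t+1}\|\,\|\mathbf e^t\|. \tag{9}$$

Let $\Phi_*=\max_{t\le T}\Phi^t$ and $\nu'=\nu/(1+\nu)$. By (8), $\|\bar x^{t+1}\|\le\sqrt{2\Phi_*}$ for $t<T$. By Cauchy–Schwarz, $\sum_{t<T}\|\mathbf e^t\|\le\sqrt2\,[\mathbf e]$. The last terms of (9) therefore sum to at most

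$$2\alpha\Gamma\sqrt{\Phi_*}\,[\mathbf e]\le\nu'\Phi_*+\alpha^2\Gamma^2[\mathbf e]^2/\nu' .$$

Summing (9) and applying Lemma 6, we obtain

$$\Phi^T\le\Phi^0+\nu'\Phi_*-\frac{\alpha^2J}{4\Gamma^2}+C\alpha^2(E_0^2+\alpha J).$$

For small $\alpha$, the terms containing $J$ have a nonpositive sum. The resulting inequality holds for every horizon up to $T$, so

$$(1-\nu')\Phi_*\le\Phi^0+C\alpha^2E_0^2 .$$

Together with (8), this proves (7). ∎

## V. Worst-case examples

Both lower bounds use the same family of costs, again with $\epsilon=1$. For $q\in\mathbb R^n$ and $\iota>0$, let $\mathcal K$ be the convex hull of $q$ and the ball of radius $\iota$ about $0$. Define

$$\varphi_q(x)\triangleq\max_{z\in\mathcal K}\Big\{\langle z,x\rangle-\frac{\|z\|^2}{2L}\Big\}.$$

This function is convex. Its gradient is the projection of $Lx$ onto $\mathcal K$, and hence is $L$-Lipschitz. Near $0$ it equals $\frac L2\|x\|^2$. Thus every convex combination of such functions has the unique minimizer $0$, with value $0$.

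With $y=x-q/L$, the optimality condition for the projection gives

$$\langle q,y\rangle\ge\iota\|y\|\quad\Longrightarrow\quad\nabla\varphi_q(x)=q,\quad \varphi_q(x)=\langle q,y\rangle+\frac{\|q\|^2}{2L}. \tag{10}$$

### A. Slowly varying costs: proof of Theorem 2

*Three gradients.* For $j=1,2,3$, let $q_j\in\mathbb R^3$ have entry $1$ in position $j$ and $-5/12$ elsewhere. Then $\|q_j\|<1.2$ and, since $G\ge1$,

$$\langle q_j,1_3\rangle=\frac16,\qquad -\frac13\sum_j\psi(q_j)=\frac13\Big(\frac{10}{13}-\frac1{\sqrt2}\Big)1_3 .$$

The last coefficient exceeds $0.02$. Along the ray spanned by $1_3$, each negative gradient points inward, but the mean Adam step points outward.

Take $\iota=1/20$, and suppose that for some scalar $Y$,

$$Y\ge40/L,\qquad\|x-Y1_3\|\le Y/32. \tag{11}$$

Then $y=x-q_j/L$ is within $Y/16$ of $Y1_3$. Hence $\langle q_j,y\rangle\ge0.091\,Y$ and $\iota\|y\|\le0.09\,Y$. By (10), condition (11) implies $\nabla\varphi_{q_j}(x)=q_j$ and $\varphi_{q_j}(x)\ge Y/12$ for all three $j$.

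*The schedule.* Let $\pi(\vartheta)$ be the $1$-periodic path in the probability simplex of $\mathbb R^3$ that visits the vertices cyclically. It rests at each vertex for time $\frac13-\frac1{600}$ and moves linearly to the next in time $\frac1{600}$. Put $q(\vartheta)=\sum_j\pi_j(\vartheta)q_j$.

By cyclic symmetry, the mean of $-\psi(q(\vartheta))$ is $\kappa1_3$ for a universal constant $\kappa$. The transitions occupy $1/200$ of the period and the entries of $\psi(q)$ lie in $[-1,1]$. Therefore $0.01<\kappa\le1$.

Set $\omega=512/\kappa$ and

$$f^t\triangleq\sum_j\pi_j\big(\omega\log(t+t_0)\big)\,\varphi_{q_j}.$$

All gradients have norm at most $1.2$, and $\pi$ is $1200$-Lipschitz in the $\ell_1$ norm. Hence $\eta^t\le1440\,\omega/(t+t_0)$.

*The trajectory.* Agents with equal costs and initial points stay equal and have $s_i^t=g_i^t$, so it suffices to consider one agent. First drive (4) with the prescribed inputs $q^t=q(\omega\log(t+t_0))$. We will check that these are the true gradients along the resulting trajectory.

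The entries of $q^t$ lie in $[-1,1]$, so the saturation has no effect. Also $\|q^{t+1}-q^t\|=O(1/(t+1))$, uniformly in $t_0$. Therefore $m^{t+1}-q^t$ and $v^{t+1}-(q^t)^2$ are bounded by null sequences that depend only on $\beta_1,\beta_2$. The same is then true of

$$u^t-\int_{t+t_0}^{t+t_0+1}\psi\big(q(\omega\log s)\big)\,ds .$$

Consequently, the norms of the first $t$ of these differences sum to at most $\kappa t/64+C_1$, where $C_1$ depends only on $\beta_1,\beta_2$.

The function $\Xi(\vartheta)=\int_0^\vartheta(\psi(q)+\kappa1_3)$ is periodic and has norm at most $4$. Integration by parts gives

$$\Big\|\int_{t_0}^{t+t_0}\big(\psi(q(\omega\log s))+\kappa1_3\big)ds\Big\|=\frac1\omega\Big\|\int_{t_0}^{t+t_0}s\,\frac{d}{ds}\Xi(\omega\log s)\,ds\Big\|\le\frac{8(t+t_0)}\omega .$$

The last quantity equals $\kappa(t+t_0)/64$. With $Y_t=X+\alpha\kappa t$, we conclude that

$$\|x^t-Y_t1_3\|\le\frac{\alpha\kappa(t+t_0)}{32}+\alpha C_1 .$$

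Choose $X_*=32\alpha C_1+40/L$. Then $(x^t,Y_t)$ satisfies (11) for every $t$. Hence $\nabla f^t(x^t)=q^t$, and the trajectory is that of GTAdam. Finally, $\|x^T\|\ge Y_T\ge\alpha\kappa T$ and

$$R_T\ge\frac1{12}\sum_{t<T}Y_t\ge\frac{\alpha\kappa}{24}\,T(T+t_0).\qquad∎$$

### B. Static costs: proof of Proposition 1

Take $q$ with $\|q\|_\infty\le\sqrt G$, a unit vector $y$ with $\langle q,y\rangle>0$, and

$$0<\tau<\tau_*\triangleq\langle q,y\rangle/\langle q,\psi(q)\rangle .$$

For small $\iota$, the hypothesis of (10) holds strictly on the segment from $y$ to $y-\tau\psi(q)$.

Run the algorithm on $\varphi_q$ from $x^0=Xy$ for $T=\lfloor X\tau/\alpha\rfloor$ steps. Under the constant input $q$, the direction converges geometrically to $\psi(q)$. Thus $x^t=Xy-\alpha t\psi(q)+O(1)$, and for large $X$, (10) confirms that the gradient equals $q$ up to time $T$. As $X\to\infty$,

$$x^T/X\to y-\tau\psi(q),\qquad \Delta^T/X\to\langle q,y-\tau\psi(q)\rangle .$$

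For the first claim, take $n=1$, $y=1$, $q=\sqrt G$ and $\tau=\Gamma/(2q)$. Then $2\alpha T\Delta^T/X^2\to\Gamma/2$.

For the second, take $n=l+1$, $y=\mathrm{col}(1,0,\dots,0)$ and $q=\sqrt G\,\mathrm{col}(1,-(\Gamma l)^{-1/2}1_l)$. Then

$$\psi(q)=\sqrt G\,\mathrm{col}\big(1/\Gamma,\,-c_l(\Gamma l)^{-1/2}1_l\big),\qquad c_l=\big(1+G/(\Gamma l)\big)^{-1/2}.$$

A direct computation gives $\|y-\tau_*\psi(q)\|^2=(1+\Gamma)c_l^2/(1+c_l)^2$. Let $\tau\uparrow\tau_*$ and then $l\to\infty$. ∎

## Conclusions

On static convex problems, GTAdam retains the $O(1/T)$ rate of gradient descent, and the saturation level determines the constant. On time-varying convex problems, its worst-case regret is exponential in the total gradient variation, a dependence that gradient tracking does not have. We have not determined the best constant in the exponent, nor whether the step-size in Theorem 3 can be chosen independently of $G$.

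## Appendix

All quantities with time index $-1$ are zero. If nonnegative sequences satisfy $y^t\le\theta y^{t-1}+z^t$ with $0\le\theta<1$, then

$$\|y\|_T\le\frac{\|z\|_T}{1-\theta},\qquad [y]\le\frac{[z]}{(1-\theta)^2}. \tag{12}$$

Indeed, $y^t\le\sum_{j=0}^t\theta^jz^{t-j}$. A delay of $j$ steps does not increase $\|\cdot\|_T$, and it multiplies $[\cdot]$ by at most $j+1$.

### A. Proof of Lemma 1

Let $b^t=\|\mathbf g^t-\mathbf g^{t-1}\|$. From (4),

$$\mathbf p^t-\mathbf s^t=\beta_1(\mathbf p^{t-1}-\mathbf s^t),\qquad \mathbf s^t-\mathbf s^{t-1}=(W-I)\tilde{\mathbf s}^{t-1}+\mathbf g^t-\mathbf g^{t-1}.$$

Using also $\bar s^t=\bar g^t$ and Assumption 2, we obtain

$$\begin{aligned}
\|\tilde{\mathbf x}^{t+1}\|&\le\sigma\|\tilde{\mathbf x}^t\|+\alpha\|\tilde{\mathbf u}^t\|,\\
\|\tilde{\mathbf s}^t\|&\le\sigma\|\tilde{\mathbf s}^{t-1}\|+b^t,\\
\|\mathbf s^t-\mathbf 1h^t\|&\le\|\tilde{\mathbf s}^t\|+L\|\tilde{\mathbf x}^t\|,\\
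\|\mathbf p^t-\mathbf s^t\|&\le\beta_1\|\mathbf p^{t-1}-\mathbf s^{t-1}\|+2\|\tilde{\mathbf s}^{t-1}\|+b^t .
\end{aligned}\tag{13}$$

The first line and (12) give

$$\|\tilde{\mathbf x}\|_T\le\frac{\|\tilde{\mathbf x}^0\|+\alpha\|\mathbf u\|_T}{1-\sigma}. \tag{14}$$

Let $Z=E_T+\alpha L\|\mathbf u\|_T$. Since $b^0=\|\mathbf g^0\|$ and $b^{t+1}\le\eta^t+2L\|\tilde{\mathbf x}^t\|+\alpha L\|\mathbf u^t\|$, we have $\|b\|_T\le3Z/(1-\sigma)$. The remaining lines of (13) then yield

$$\|\tilde{\mathbf s}\|_T\le\frac{3Z}{(1-\sigma)^2},\qquad\|\mathbf s-\mathbf 1h\|_T\le\frac{4Z}{(1-\sigma)^2},\qquad\|\mathbf p-\mathbf s\|_T\le\frac{9Z}{(1-\sigma)^2(1-\beta_1)}.$$

The last two bounds sum to at most $KZ\le F+\|\mathbf u\|_T/8$. ∎

### B. Proof of Lemma 2

By smoothness, Lemma 1 and $\|\mathbf u\|_T\le\sqrt H$,

$$\sum_{t<T}\big(f^t(\bar x^t)-f^t(\bar x^{t+1})\big)\ge\alpha\Big(H-F\sqrt H-\frac H8-\frac{\alpha L}2H\Big)\ge\alpha\Big(\frac H2-F^2\Big).$$

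The function $f^{t+1}-f^t$ is $\eta^t$-Lipschitz, and $f^t(x_\star^{t+1})\ge f^t(x_\star^t)$. Hence

$$f^t(\bar x^{t+1})-f^t(x_\star^t)\ge\Delta^{t+1}-\eta^t\rho^{t+1}.$$

Use this for $t\le T-2$, and use nonnegativity of its left-hand side for $t=T-1$. The sum above then telescopes to at most $\Delta^0+\sum_{t=1}^{T-1}\eta^{t-1}\rho^t$. ∎

### C. Proof of Lemma 3

Fix an agent and a coordinate, and write $r^t=\sqrt{v^{t+1}+1}$. The function $\sqrt v/(\sqrt{v+1}+1)$ is increasing, so it is at most $\gamma$ for $v\le G$. Thus

$$|w^t|=\frac{|p^t|\,v^{t+1}}{r^t(r^t+1)}\le\gamma\frac{|p^t|\sqrt{v^{t+1}}}{r^t}\le\frac\gamma2\,\frac{(p^t)^2+v^{t+1}}{r^t}.$$

Since $v^t\le G$, we have $v^{t+1}\ge\beta_2v^t$, and so $r^t\ge\sqrt{\beta_2}\sqrt{v^t+1}$. Therefore

$$\frac{v^{t+1}}{r^t}\le\sqrt{\beta_2}\,\frac{v^t}{\sqrt{v^t+1}}+(1-\beta_2)\frac{(s^t)^2}{r^t}.$$

Sum over $t<T$ and use $(1-\beta_2)/(1-\sqrt{\beta_2})\le2$:

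$$\sum_t\frac{v^{t+1}}{r^t}\le2\sum_t\frac{(s^t)^2}{r^t}\le4\sum_t\frac{(p^t)^2}{r^t}+4\sum_t(s^t-p^t)^2 .$$

Now sum over coordinates and average over agents. The Euclidean norm is at most the $\ell_1$ norm, so

$$\sum_{t<T}\|\bar w^t\|\le\frac\gamma2\big(5H+4\|\mathbf p-\mathbf s\|_T^2\big).$$

Lemma 1 gives $\|\mathbf p-\mathbf s\|_T^2\le2F^2+H/32$, and the claim follows. ∎

### D. Proof of Lemma 4

Let $\Lambda=\frac87(\|h\|_T+F)$. Lemma 1 and $\|\mathbf u\|_T\le\|\mathbf p\|_T$ give $\|\mathbf u\|_T\le\Lambda$. A second application gives $\|\bar g\|_T\le\|\mathbf s\|_T\le\Lambda$.

Smoothness implies $\|h\|_T^2\le2LR_T$, so $\Lambda^2\le6LR_T+3F^2$. Put $k=K/13\ge1$. The step-size condition and (14) yield

$$3k\alpha^2\Lambda^2\le\alpha R_T+K\alpha^2F^2,\qquad \alpha L\|\tilde{\mathbf x}\|_T^2\le\|\tilde{\mathbf x}^0\|^2+\alpha^2\Lambda^2. \tag{15}$$

Let $\hat\beta=\beta_1/(1-\beta_1)$ and $y^t=\bar x^t-\alpha\hat\beta\bar m^t-x_\star^t$. Since $\bar m^{t+1}+\hat\beta(\bar m^{t+1}-\bar m^t)=\bar g^t$,

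$$y^{t+1}=y^t-\alpha\bar g^t+\xi^t,\qquad \xi^t=\alpha\bar w^t+x_\star^t-x_\star^{t+1}.$$

In particular, $\|y^{t+1}\|^2\le\|y^t-\alpha\bar g^t\|^2+2\|y^{t+1}\|\,\|\xi^t\|$. Convexity and smoothness of each $f_i^t$ at $x_i^t$ give

$$\langle\bar g^t,\bar x^t-x_\star^t\rangle\ge\Delta^t-\tfrac L2\|\tilde{\mathbf x}^t\|^2 .$$

Let $Y=\max_{t\le T}\|y^t\|$ and $\Omega=P_T+\alpha\sum_{t<T}\|\bar w^t\|$. Expand the square, sum over $t<T$, and use $\|\bar m\|_T\le\|\bar g\|_T$:

$$\|y^T\|^2+2\alpha R_T\le\|y^0\|^2+\alpha L\|\tilde{\mathbf x}\|_T^2+(1+2\hat\beta)\alpha^2\Lambda^2+2Y\Omega .$$

Here $1+2\hat\beta\le2k$ and $\|y^0\|^2+\|\tilde{\mathbf x}^0\|^2=D_0^2$. With $B=D_0+\alpha\sqrt KF$, (15) gives

$$\|y^T\|^2+\alpha R_T\le B^2+2Y\Omega .$$

The right-hand side is nondecreasing in $T$. Hence $Y^2\le B^2+2Y\Omega$, so $Y\le B+2\Omega=M_T$. It follows that $\alpha R_T\le M_T^2$.

By (15), we now have $k\alpha^2\Lambda^2\le M_T^2$ and $\alpha L\|\tilde{\mathbf x}\|_T^2\le2M_T^2$. Jensen's inequality gives $\|\bar m^T\|^2\le(1-\beta_1)\|\bar g\|_T^2$. Thus $\alpha^2\hat\beta^2\|\bar m^T\|^2\le k\alpha^2\Lambda^2\le M_T^2$, and $\rho^T\le2M_T$. ∎

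### E. Proof of Lemma 5

It suffices to treat one coordinate. For $1<\ell<\Gamma$ we have $\lambda(\ell)=\psi(\sqrt{\ell^2-1})$, so

$$\ell<r(g)\iff\lambda(\ell)<|u| .$$

Let $I(\ell)$ be the change of $\frac12(|x|-\lambda\tau)_+^2$, with $\lambda=\lambda(\ell)$, when $(x,\tau)$ moves to $(x-\alpha u,\tau+\alpha)$. Put $S=-\alpha ux+\alpha(\tau+\alpha)u^2$. There are three cases.

1. If $\ell\le1$, then $\lambda=0$ and $I(\ell)=S-\alpha(\tau+\alpha/2)u^2$.

2. If $1<\ell<r(g)$, let $z(s)=\operatorname{sign}(x-su)\,(|x-su|-\lambda(\tau+s))_+$. Then $|z(s)-(x-su)|\le\lambda(\tau+s)\le|u|(\tau+s)$. Hence
$$\frac d{ds}\frac{z(s)^2}2=-uz(s)-\lambda|z(s)|\le-ux+(\tau+2s)u^2 .$$
Integration over $[0,\alpha]$ gives $I(\ell)\le S$.

3. If $r(g)<\ell<\Gamma$, then $|u|\le\lambda$. So $|x-\alpha u|-\lambda(\tau+\alpha)\le|x|-\lambda\tau$, and $I(\ell)\le0$.

Integrating over $\ell$ gives at most $r(g)S-\alpha(\tau+\alpha/2)u^2$. Since $r(g)u=g$, this is the claim. ∎

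### F. Proof of Lemma 6

Let $\mathbf k^t=\mathrm{col}(\nabla f_i(\bar x^t))_{i=1}^N$ and $\delta^t=\|\mathbf k^t-\mathbf k^{t-1}\|$. Then $\delta^0\le E_0$ and $\|h^t-h^{t-1}\|\le\delta^t$. We first bound $[\mathbf e]$ by $[\delta]$, and then bound $[\delta]$ by convexity.

*Network and first moment.* We have $\tilde{\mathbf u}^t=\tilde{\mathbf e}^t$ and $b^t\le\delta^t+L\|\tilde{\mathbf x}^t\|+L\|\tilde{\mathbf x}^{t-1}\|$. Applying (12) to the lines of (13) in turn gives

$$[\tilde{\mathbf x}]+[\mathbf s-\mathbf 1h]+[\mathbf p-\mathbf 1h]\le C\big(E_0+[\delta]+\alpha[\mathbf e]\big). \tag{16}$$

*Second moment.* Let $\boldsymbol\chi^t=\sqrt{\mathbf v^{t+1}}-\mathbf 1\min\{|h^t|,\sqrt G\}$. The map

$$(y,s)\mapsto\min\big\{\sqrt{\beta_2y^2+(1-\beta_2)s^2},\ \sqrt G\big\}$$

is $\sqrt{\beta_2}$-Lipschitz in $y$ and $1$-Lipschitz in $s$. It sends $(\min\{|h|,\sqrt G\},h)$ to $\min\{|h|,\sqrt G\}$. Hence

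$$\|\boldsymbol\chi^t\|\le\sqrt{\beta_2}\,\|\boldsymbol\chi^{t-1}\|+\delta^t+\|\mathbf s^t-\mathbf 1h^t\| .$$

By (12), $[\boldsymbol\chi]$ also obeys the bound in (16).

*Direction.* Let $G'=\sqrt{G/(1-\beta_2)}$. In each coordinate of each agent,

$$|e^t|\le|p^t-h^t|+|h^t|\,\Big|\frac1{\sqrt{v^{t+1}+1}}-\frac1{r(h^t)}\Big| .$$

The last term is bounded as follows.

- If $|h^t|\le2G'$, it is at most $2G'|\chi^t|$.
- If $|h^t|>2G'$ and $|s^t|\ge G'$, both denominators equal $\Gamma$, so it vanishes.
- If $|h^t|>2G'$ and $|s^t|<G'$, it is at most $|h^t|\le2|s^t-h^t|$.

Thus $[\mathbf e]\le C(E_0+[\delta]+\alpha[\mathbf e])$. For small $\alpha$,

$$[\mathbf e]\le C(E_0+[\delta]). \tag{17}$$

*Gradient increments.* Let $\Psi(h)=\sum_k\int_0^{h_k}\psi$. Its gradient $\psi$ is $1$-Lipschitz, and $0\le\Psi(h)\le\frac12\|h\|^2$. For $t\ge1$, cocoercivity of the $\nabla f_i$ and smoothness of $\Psi$ give

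$$\begin{aligned}(\delta^t)^2&\le-\alpha L\,\langle h^t-h^{t-1},\psi(h^{t-1})+\bar e^{t-1}\rangle\\&\le\alpha L\Big(\Psi(h^{t-1})-\Psi(h^t)+(\delta^t)^2+\tfrac12\|\mathbf e^{t-1}\|^2\Big).\end{aligned}$$

Summation by parts shows that

$$\sum_{t=1}^{T-1}(t+1)^2\big(\Psi(h^{t-1})-\Psi(h^t)\big)\le4\sum_{t<T}(t+1)\Psi(h^t)\le2J .$$

Therefore $[\delta]^2\le E_0^2+\alpha L\,(2J+[\delta]^2+2[\mathbf e]^2)$. By (17), for small $\alpha$ this gives $[\delta]^2\le C(E_0^2+\alpha J)$. A second use of (17) proves the lemma. ∎
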